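# Worst-case route length of the early-terminated distributed biased min-consensus protocol under time-varying disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed biased min-consensus (DBMC) protocol with prescribed-time gain can be stopped before its gain diverges. Huang, Zhou and Mo [4] showed that it then returns shortest paths if the edge-weight disturbances are small enough. We ask what it returns when they are larger. Let the weights be at least one, the distances at most $D$, and the initial states overestimates. Let the disturbances vary continuously, at any speed, in an interval of width $U$, and put $\kappa=U\sqrt{2D/\pi}$. If $D\to\infty$ and $\limsup\kappa<1$, then after an explicit time every returned route is loop-free and exceeds the shortest length by at most

$$(1+o(1))\,D\left[\frac{2}{\kappa^2}\Big(\ln\frac1{1-\kappa}-\kappa\Big)-1\right].$$

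Directed hop-count networks attain this bound when $UD\to\infty$. The singularity at $\kappa=1$ is a sharp threshold: if $\liminf\kappa>1$, a routing loop can be forced in every undirected hop-count network of sufficiently large depth $D$.

## I. Introduction

Distributed solutions of the shortest path problem let each node estimate its distance to a source from the estimates of its neighbors [1]. In the continuous-time DBMC protocol [2], each estimate relaxes toward the best offer that the node receives. A route is read off by repeatedly moving to the neighbor that makes this offer.

The estimates are well understood. They converge asymptotically [2], and suitable time-varying gains make them converge by a prescribed deadline [3]. A recent design achieves this for more general metrics without an infinite gain [5]. For the discrete-time algorithm under persistent disturbances, error bounds proportional to the effective diameter are known in both the synchronous [6] and the asynchronous [7] setting. Less is known about the routes. Rising link costs are a classical cause of transient loops in distance-vector routing [8], but the error bounds do not locate the disturbance level at which loops begin.

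Our starting point is the work of Huang, Zhou and Mo [4], who stop the disturbed protocol before the deadline in order to keep the gain finite. They prove that the returned routes are shortest paths under a smallness condition on the disturbances. In a hop-count network of depth $D$, that condition requires a disturbance width $U=O(1/D)$. It leaves open whether a larger disturbance causes a small detour, a large detour, or a failure to reach the source.

We determine the worst case as $D\to\infty$. For $1/D\ll U\ll1/\sqrt D$, the largest detour is asymptotic to $\frac23\sqrt{2/\pi}\,UD^{3/2}$. The state errors, and the detours caused by constant disturbances, are only $O(UD)$. At the scale $U\asymp1/\sqrt D$, the detour follows the formula in the abstract up to the threshold $U\sim\sqrt{\pi/(2D)}$. This loop threshold is asymptotically the same for all undirected hop-count networks of depth $D$.

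Two other lines of work are close. For approximate value iteration, the greedy policy can lose the error times the square of the horizon [9], and our lower bound shares the idea of aligning many locally wrong decisions. For nonexpansive maps, square-root residual estimates were proved in [10] and extended to inexact iterations and flows in [11]. Our Lemma 2 adapts their coupling, so the order $U\sqrt D$ of our rate bound should be credited to that method. The route-length formula, however, needs the exact leading constant at every depth. We obtain it from a delayed version of reflection coupling [12], a technique used for controlled diffusions in [13].

Section II sets up the problem, and Section III contains the results. Section IV evaluates the bounds numerically, and Section V concludes.

## II. Preliminaries

### A. Graph Theory

Let $G=(V,E)$ be a finite directed graph with nominal weights $w_{ij}$ and out-neighbor sets $\mathcal N_i$. The nodes are divided into nonempty sets $S_1$ of sources and $S_2$ of non-sources. The distance $p_i$ from $i$ to $S_1$ vanishes on $S_1$ and satisfies $p_i=\min_{j\in\mathcal N_i}\{p_j+w_{ij}\}$ on $S_2$. We call $\max_ip_i$ the *depth* of $G$.

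**Assumption 1.** *Every node has a path to $S_1$, all $w_{ij}\ge1$, and the depth is at most the integer $D$.*

The condition $w_{ij}\ge1$ only fixes the unit of length. A *hop-count network* has all $w_{ij}=1$. It is *undirected* if $(i,j)\in E$ implies $(j,i)\in E$.

### B. Problem Statement

The protocol of [4] keeps $x_i=0$ on $S_1$. For $i\in S_2$ and $0\le t<T_s$, it reads

$$\dot x_i(t)=-\eta(t)\Big(x_i(t)-\min_{j\in\mathcal N_i}\{x_j(t)+w_{ij}(t)\}\Big),\qquad \eta(t)=\gamma+\frac{2+2h}{T_s-t},\tag{1}$$

where $\gamma>0$, $h>-1/2$ and $w_{ij}(t)=w_{ij}+u_{ij}(t)$. We call $x_j(t)+w_{ij}(t)$ the *offer* of $j$ to $i$. A neighbor with the smallest offer is a *current parent* of $i$.

**Assumption 2.** *The initial states satisfy $x_i(0)\ge p_i$. We write $\chi_0=\max_i(x_i(0)-p_i)$.*

**Assumption 3.** *Each $u_{ij}$ is continuous with values in $[-u^-,u^+]$, where $0\le u^-<1$, $u^+\ge0$ and $u^-+u^+>0$.*

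As in [4], the speed of the disturbances is unrestricted, and $u_{ij}$ need not equal $u_{ji}$. Set

$$a=1-u^-,\qquad b=1+u^+,\qquad U=b-a,\qquad \kappa=U\sqrt{2D/\pi}.$$

Then $aw_{ij}\le w_{ij}(t)\le bw_{ij}$.

**Definition 1.** *At the termination time $t_s<T_s$, each non-source node selects a current parent. The route of $i$ follows these selections. Its nominal length is $L_i(t_s)$, with $L_i(t_s)=\infty$ if it enters a loop.*

Our objective is to find the worst case of $L_i(t_s)-p_i$. All results hold for every way of breaking ties. The answer involves the increasing function

$$\Psi(\kappa)=\int_0^1\frac{\kappa\sqrt s}{1-\kappa\sqrt s}\,\mathrm ds=\frac2{\kappa^2}\Big(\ln\frac1{1-\kappa}-\kappa\Big)-1=\sum_{n\ge1}\frac{2\kappa^n}{n+2},\qquad 0<\kappa<1.$$

## III. Main Results

Assumptions 1–3 are in force throughout. The letter $C$ denotes absolute constants that may change from line to line. Theorems are proved here, and lemmas in the Appendix.

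**Remark 1.** The system (1) is cooperative and Lipschitz in the state. The comparison principle [14] therefore applies: a subsolution that starts below a supersolution stays below it.

### A. Rate Bounds under Bounded Disturbances

We use the time variable $\tau=\ln\phi(t)$, where

$$\phi(t)=\exp\int_0^t\eta(s)\,\mathrm ds=e^{\gamma t}\Big(\frac{T_s}{T_s-t}\Big)^{2+2h}.$$

This replaces the gain in (1) by one. Functions of $\tau$ keep their names, and a prime denotes $\mathrm d/\mathrm d\tau$.

Let $y$ be the solution with the same disturbances as $x$ and with $y(0)=p$. Extend it to $\tau<0$ by $y=p$ and $u=0$. Since $ap$ is a subsolution and $bp$ is a supersolution,

$$ap_i\le y_i(\tau)\le bp_i.\tag{2}$$

For the analysis, give each source an undisturbed self-loop of weight zero as its only outgoing edge. Put $m_i(\tau)=\min_j\{y_j(\tau)+w_{ij}(\tau)\}$. Variation of constants gives

$$y_i(\tau)=\int_0^\infty e^{-s}m_i(\tau-s)\,\mathrm ds,\qquad \tau\in\mathbb R.\tag{3}$$

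Formula (3) describes a random walk backward in time. Fix $i$ and $\tau$, and let $A_1,A_2,\dots$ be independent $\mathrm{Exp}(1)$ variables. Set $I_0=i$ and $\tau_k=\tau-A_1-\dots-A_k$. Let $I_k$ be the neighbor of smallest label that attains $m_{I_{k-1}}(\tau_k)$.

**Definition 2.** *A second clock is a sequence of $\mathrm{Exp}(1)$ variables $B_k$ such that each $B_k$ is independent of $(A_l,B_l)_{l<k}$. Given an initial gap $z\in\mathbb R$, the gap after $k$ steps is $Z_k=z+\sum_{l\le k}(A_l-B_l)$.*

The first lemma compares two times by sending both clocks along the same edges.

**Lemma 1.** *For every second clock and every bounded stopping time $K$ of the sequence $(A_k)$,*

$$y_i(\tau+z)-y_i(\tau)\le U\,\mathbb E\,\#\{1\le k\le K:Z_k\ne0\}+\mathbb E\big[y_{I_K}(\tau_K+Z_K)-y_{I_K}(\tau_K)\big].\tag{4}$$

*Moreover, there is a function $Q\ge0$ of the sequence $(A_k)$ such that*

$$\mathbb EQ\le UD/a,\qquad p_{I_k}\le(p_i-k)^++Q\quad\text{for all }k.\tag{5}$$

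We use (4) with two couplings. The first is a continuous-time form of the one in [10], [11]. Let $c_k=\binom{2k}k4^{-k}$, and recall that $c_k\le1/\sqrt{\pi k}$ for $k\ge1$.

**Lemma 2.** *For each initial gap $\delta>0$, there is a second clock with the following properties. The gap is nonnegative, is absorbed at zero, and has mean $\delta$. The event $\{Z_1>0\}$ has probability at most $\delta$ and is independent of $(A_k)$. For fixed $k\ge1$, as $\delta\downarrow0$,*

$$\mathbb P(Z_k>0)=(c_{k-1}+o(1))\delta,\qquad \mathbb EZ_k^2\le(C\sqrt k+o(1))\delta.\tag{6}$$

*Consequently, every $y_i$ is Lipschitz on $\mathbb R$ with constant*

$$R=U\sqrt{8(D+2)/\pi}.$$

The constant $R$ is about $2\kappa$, twice what we need. The second coupling removes this factor over long time intervals.

**Lemma 3.** *If $D\ge7$ and $\kappa\le1$, then for all $i\in V$, $\tau\in\mathbb R$ and $z>0$,*

$$y_i(\tau+z)-y_i(\tau)\le U\Big[z\big(\sqrt{2p_i/\pi}+CD^{3/8}\big)+CD^{5/8}\Big].\tag{7}$$

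**Remark 2.** Definition 2 is not symmetric: $A_k$ may be determined by earlier values of the second clock. This freedom is available because (1) contains only a minimum, so that a single clock chooses all the edges. The proof of Lemma 3 uses it to make each block of $(A_k)$ a mirror image of the preceding block of $(B_k)$.

Applying the two couplings in succession gives the rate bound.

**Theorem 1.** *If $D\ge7$ and $\kappa\le1$, then for all $i\in V$ and $\tau>0$,*

$$y_i'(\tau)\le U\big(\sqrt{2p_i/\pi}+CD^{3/8}\big).$$

*Proof.* Apply (4) with the clock of Lemma 2 and $K=\lceil\sqrt D\rceil$. On $\{Z_K>0\}$, bound the last difference by (7), using $\sqrt{p_{I_K}}\le\sqrt{p_i}+\sqrt Q$. Since $\mathbb EZ_K=\delta$,

$$\begin{aligned}\frac{y_i(\tau+\delta)-y_i(\tau)}U\le{}&\delta\big(\sqrt{2p_i/\pi}+CD^{3/8}\big)+\sum_{k=1}^K\mathbb P(Z_k>0)\\&+CD^{5/8}\,\mathbb P(Z_K>0)+\mathbb E\big[Z_K\sqrt Q\big].\end{aligned}$$

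For small $\delta$, (6) bounds the second term by $C\delta D^{1/4}$ and the third by $C\delta D^{3/8}$.

The hypotheses give $U\le\sqrt{\pi/(2D)}\le1/2$, so $\mathbb EQ\le C\sqrt D$. By the Cauchy–Schwarz inequality and the independence in Lemma 2,

$$\mathbb E\big[Z_K\sqrt Q\big]\le\big(\mathbb EZ_K^2\big)^{1/2}\big(\mathbb P(Z_1>0)\,\mathbb EQ\big)^{1/2}\le C\delta D^{3/8}.$$

Divide by $\delta$ and let $\delta\downarrow0$. ∎

### B. Route Length under Early Termination

We first specify when the initial error has become negligible. Write $\ln^+v=\max\{\ln v,0\}$.

**Lemma 4.** *At time $t_s$ we have $y_i\le x_i\le y_i+U$ for all $i$, provided that*

$$\ln\phi(t_s)\ge\tau_*:=\frac{2bD}a+4\Big(1+\frac Ra\Big)^2\ln^+\frac{\chi_0}U.\tag{8}$$

Condition (8) holds whenever $T_s(1-e^{-\tau_*/(2+2h)})\le t_s<T_s$. The next theorem requires no gap between shortest and second shortest paths.

**Theorem 2.** *Terminate (1) at a time $t_s$ satisfying (8), and let $i\in S_2$.*

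*(i) If $R+2U<1$, then $L_i(t_s)\le(bp_i+U)/(1-R-2U)$.*

*(ii) For each $\kappa_0<1$ there are $D_0$ and $C_0$, depending only on $\kappa_0$, such that $D\ge D_0$ and $\kappa\le\kappa_0$ imply*

$$L_i(t_s)-p_i\le p_i\,\Psi\big(\kappa\sqrt{p_i/D}\big)+C_0\kappa D^{7/8}.\tag{9}$$

*In both cases, all routes are loop-free.*

*Proof.* All states are evaluated at termination. If $j$ is a current parent of $i$, Lemma 4 gives

$$x_j+w_{ij}(t_s)\le m_i+U=y_i+y_i'+U\le x_i+y_i'+U.$$

Therefore

$$x_i-x_j\ge w_{ij}-(y_i'+2U).\tag{10}$$

In case (i), the right side is at least $(1-R-2U)w_{ij}>0$. States thus decrease strictly along the route, which must reach a source. Summing along the route and using $x_i\le bp_i+U$ proves (i).

For (ii), (2) and Lemma 4 give $|x_i-p_i|\le U(D+1)\le C\kappa\sqrt D$. By Theorem 1, there is an absolute constant $C_1>0$ such that

$$y_i'+2U\le\beta_i:=\rho\big((x_i-1)^+\big),\qquad\text{where }\rho(v)=\kappa\big(\sqrt{v/D}+C_1D^{-1/8}\big).$$

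For $D_0$ large enough, $0<\rho\le(1+\kappa_0)/2$ on $[0,D+U(D+1)]$. Then (10) gives $x_i-x_j\ge w_{ij}-\beta_i>0$, so again there is no loop.

Split $[x_j,x_i]$ into an upper part of length $1-\beta_i$ and a remainder of length at least $w_{ij}-1$. On the upper part, $\rho\ge\beta_i$. Hence

$$\int_{x_j}^{x_i}\frac{\mathrm dv}{1-\rho(v)}\ge1+(w_{ij}-1)=w_{ij}.$$

Summing along the route yields $L_i(t_s)\le\int_0^{x_i}(1-\rho(v))^{-1}\mathrm dv$.

Replacing $x_i$ by $p_i$ changes this integral by $O(\kappa\sqrt D)$. Dropping $C_1D^{-1/8}$ from $\rho$ changes it by $O(\kappa D^{7/8})$. Both constants depend only on $\kappa_0$. The remaining integral equals $p_i+p_i\Psi(\kappa\sqrt{p_i/D})$, which proves (9). ∎

### C. Worst-Case Disturbances

It is convenient to construct disturbances with jumps and to smooth them afterward.

**Definition 3.** *A schedule consists of piecewise constant disturbances on a half-line $\tau<\bar\tau$, with finitely many switches, together with terminal values at $\bar\tau$. All values lie in $[-u^-,u^+]$. Before the first switch, the state rests at the distance vector of the initial weights.*

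**Lemma 5.** *Fix a graph, a schedule, and an initial state satisfying Assumption 2. For every $t_s$ sufficiently close to $T_s$, some disturbance satisfying Assumption 3 has the following property. Each node with a unique current parent at the end of the schedule has the same unique current parent at $t_s$.*

Both constructions use an increase of the weights that travels away from the source at one edge per unit of $\tau$. Let $\Gamma_k$ be a sum of $k$ independent $\mathrm{Exp}(1)$ variables, with $\Gamma_0=0$. Define

$$q_k(s)=\mathbb P(\Gamma_k\le s<\Gamma_{k+1}),\qquad \Lambda_\ell=\sum_{k=0}^{\ell-1}q_k(k).$$

Thus $q_k(s)=e^{-s}s^k/k!$ for $s\ge0$, and $q_k$ is largest at $s=k$.

**Lemma 6.** *For every $\ell\ge1$, $\Lambda_\ell>\sqrt{2\ell/\pi}$. Furthermore, let $0<\theta<1$ and put*

$$X_*=b+\frac{b^2}{\theta U},\qquad \rho_\theta(v)=\frac{(1-\theta)\kappa}{\sqrt b}\sqrt{\frac vD}.$$

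*For each $X\in[X_*,aD]$, there is a directed path of $\ell\in[X/b,X/a]$ unit edges ending at a source, and a schedule on it ending at $\tau=0$, such that at that time the first node has state $X$ and receives an offer larger than $X+\rho_\theta(X)$.*

Joining many such paths produces a long detour.

**Theorem 3.** *Let $\kappa<1$, $0<\theta<1$ and $X_*+1\le aD$. There is an acyclic hop-count network of depth at most $D$, with a node $i$, such that the following holds. For every initial state and every $t_s$ sufficiently close to $T_s$, some disturbance gives*

$$L_i(t_s)-p_i\ge\int_{X_*+1}^{aD}\frac{\rho_\theta(v)}{1-\rho_\theta(v)}\,\mathrm dv-UD.\tag{11}$$

*Proof.* Set $X_0=aD$, and put $X_{k+1}=X_k-1+\rho_\theta(X_k)$ as long as $X_k\ge X_*$. Each step decreases $X_k$ by an amount in $[1-\kappa,1)$. Let $M$ be the last index with $X_M\ge X_*$, so that $X_M<X_*+1$.

For $0\le k\le M$, take the path and schedule of Lemma 6 with $X=X_k$. Call its first node $i_k$ and its length $\ell_k\le D$. Let the paths share only their source, and add undisturbed unit edges $(i_k,i_{k+1})$ for $k<M$. The resulting network is acyclic and has depth at most $D$.

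The added edges do not affect the interior nodes of the paths. By comparison, they can only lower the states of the nodes $i_k$. At the end of the schedule, the offer of $i_{k+1}$ to $i_k$ is therefore at most

$$X_{k+1}+1=X_k+\rho_\theta(X_k).$$

This is strictly less than the offer that $i_k$ receives along its own path. By Lemma 5, the route of $i=i_0$ can be made to visit $i_1,\dots,i_M$, so that its length is $M+\ell_M$.

Now $p_i\le D=X_0+u^-D$, and $X_M\le b\ell_M\le\ell_M+u^+D$. Consequently,

$$L_i(t_s)-p_i+UD\ge M-(X_0-X_M)=\sum_{k<M}(X_k-X_{k+1})\frac{\rho_\theta(X_k)}{1-\rho_\theta(X_k)}.$$

The last expression is an upper Riemann sum over $[X_M,aD]$, which proves (11). ∎

Forcing a loop needs no special topology.

**Theorem 4.** *Let $G$ be any undirected hop-count network of depth exactly $D$, and suppose $\kappa\ge1+u^+$. For every initial state and every $t_s$ sufficiently close to $T_s$, some disturbance makes two adjacent nodes each other's unique current parent at $t_s$.*

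*Proof.* Lemma 6 gives $U\Lambda_D>\kappa\ge a+U$. Hence $D\ge2$ and $\tilde U:=a/(\Lambda_D-1)<U$.

Give each edge from distance $k$ to distance $k-1$ the weight $a+\tilde U\,\mathbf 1\{\tau\ge k\}$. Give all other edges the weight $b$. If only the descending edges were present, every node at distance $k$ would have the state

$$v_k(\tau)=ak+\tilde U\sum_{l=1}^k\mathbb P(\Gamma_{k-l+1}\le\tau-l).$$

For $1\le k\le D$,

$$v_k-v_{k-1}=a+\tilde U\,\mathbb P(\Gamma_1\le\tau-k)-\tilde U\sum_{j=1}^{k-1}q_j(\tau-k+j)\ge a-\tilde U(\Lambda_k-1)\ge0.\tag{12}$$

The other edges lead to nodes at the same or a greater distance and carry the largest weight. They therefore never make a smaller offer, and $x_i=v_{p_i}$ solves the full protocol.

End the schedule at $\tau=D$. The equality in (12), together with $q_j(j+1)=q_{j+1}(j+1)$, gives

$$v_D=v_{D-1},\qquad v_{D-1}-v_{D-2}=a+\tilde U(1-e^{-1})-\tilde U(\Lambda_D-1-e^{-1})=\tilde U.$$

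Choose adjacent nodes $i,j$ with $p_i=D$ and $p_j=D-1$. Assign the terminal weight $a$ to $(i,j)$ and $(j,i)$, and $b$ to all other edges. The two nodes offer each other $v_D+a$. Every other offer to them is at least $v_D-\tilde U+b>v_D+a$. Lemma 5 completes the proof. ∎

We can now answer the question of Section II. Given $D$, $u^-$ and $u^+$, let $\Delta$ be the supremum of $L_i(t_s)-p_i$ over all hop-count networks of depth at most $D$, all nodes, initial states and disturbances, and all $t_s$ satisfying (8).

**Theorem 5.** *Let $D\to\infty$, with $u^-$ and $u^+$ depending on $D$.*

*(i) Suppose $UD\to c<\infty$. If $c<1$, then $\Delta=0$ for large $D$. If $c>1$, then $\Delta=\Theta(\sqrt D)$.*

*(ii) If $UD\to\infty$ and $\limsup\kappa<1$, then*

$$\Delta=(1+o(1))\,D\,\Psi(\kappa).$$

*If in addition $\kappa\to0$, this becomes $\Delta\sim\frac23\sqrt{2/\pi}\,UD^{3/2}$.*

*(iii) If $\liminf\kappa>1$, then $\Delta=\infty$ for large $D$. In fact, a loop can then be forced in every undirected hop-count network of depth $D$.*

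*Parts (ii) and (iii) also hold when the supremum ranges over all weighted graphs satisfying Assumption 1.*

*Proof.* Since $\Psi(\kappa)\ge2\kappa/3$, (9) gives the upper bound $(1+O(D^{-1/8}))D\Psi(\kappa)$ in (i) and (ii). This bound holds for weighted graphs as well. In both parts, $a,b\to1$ and $UD=o(\kappa D)$.

(i) By (2) and Lemma 4, a neighbor on a shortest path offers node $i$ at most $bp_i+U$. Any other neighbor offers at least $a(p_i+1)$. Thus $\Delta=0$ when $U(D+1)<a$, which covers $c<1$. For $c>1$, fix $\theta\in(1/c,1)$. Then $X_*/D\to1/(\theta c)<1$, so the right side of (11) has order $\kappa D\asymp\sqrt D$.

(ii) Take $\theta=(UD)^{-1/2}$. Then $\theta\to0$ and $X_*/D\to0$. After the substitution $v=Ds$, the right side of (11) becomes $D\Psi(\kappa)+o(\kappa D)$.

(iii) We have $\kappa-u^+\ge\kappa\big(1-\sqrt{\pi/(2D)}\big)>1$ for large $D$, so Theorem 4 applies. ∎

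**Remark 3.** Time variation is essential. Under constant disturbances, routes read sufficiently close to $T_s$ are shortest for the perturbed weights. They are then loop-free and satisfy $aL_i\le bp_i$, so the detour is at most $UD/a$.

**Remark 4.** A readout with memory avoids the additional loss, in the spirit of the feasible distances of [8]. Let each non-source node $i$ store the smallest offer $o_i$ received on $[0,t_s]$ and select a neighbor that made it. Set $o_i=0$ on $S_1$. Suppose that (8) holds and that $x_i(0)>bD+U$ on $S_2$, so that $x_i(t_s)<x_i(0)$.

Each $x_i(t)$ is an average of $x_i(0)$ and earlier offers. Hence $o_i<x_i(0)$, and $x_i(t)\ge o_i$ on $[0,t_s]$. It follows that $o_i\ge o_j+aw_{ij}$ along each selected edge. The routes are therefore loop-free, with length at most $(bp_i+U)/a$.

## IV. Numerical Illustration

The numbers in this section are evaluations of the proved bounds, not simulations. Consider hop-count networks of depth $D$ with $u^-=u^+=\alpha$. The condition of [4, Theorem 3] then reads $\alpha<1/(2D+2)$.

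| $D$ | Shortest paths, by [4] | No loops, by Theorem 2(i) | Loop can be forced if undirected, by Theorem 4 |
|---|---|---|---|
| 12 | $\alpha\le3.84\%$ | $\alpha\le6.27\%$ | $\alpha\ge22.1\%$ |
| 100 | $\alpha\le0.49\%$ | $\alpha\le2.75\%$ | $\alpha\ge6.69\%$ |
| 1000 | $\alpha\le0.049\%$ | $\alpha\le0.95\%$ | $\alpha\ge2.03\%$ |

By Theorem 2(ii), the last column is the asymptotically correct loop threshold.

Detours can be large well below that threshold. For $\kappa=0.25$, $0.5$ and $0.9$, the values of $\Psi$ are approximately $0.21$, $0.55$ and $2.46$. As a finite example, take $D=10^4$ and $\alpha=0.3\%$. Theorem 3 with $\theta=0.1$ gives a detour of more than $3900$ hops. Constant disturbances of the same size cost at most $60$ hops, by Remark 3.

## V. Conclusion

We studied the routes returned by the early-terminated DBMC protocol when exact identification is no longer guaranteed. For $UD\to\infty$ and $\limsup\kappa<1$, the worst detour is asymptotic to $D\Psi(\kappa)$. In undirected hop-count networks of large depth, loops become possible at $U\sim\sqrt{\pi/(2D)}$, whatever the topology.

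The constants in Theorem 2(ii) have not been computed. The networks that attain the detour bound are directed, and the extremal disturbances are coordinated across many edges. The corresponding laws for independent random disturbances, or for disturbances of limited speed, remain to be found.

## Appendix

**Proof of Lemma 1:** Write $e_k=(I_{k-1},I_k)$ and $\sigma_k=\tau_k+Z_k$, so that $\sigma_k=\sigma_{k-1}-B_k$. The choice of $I_k$ and the definition of $m$ give

$$w_{e_k}(\tau_k)+y_{I_k}(\tau_k)=m_{I_{k-1}}(\tau_k),\qquad w_{e_k}(\sigma_k)+y_{I_k}(\sigma_k)\ge m_{I_{k-1}}(\sigma_k).$$

By (3), the process $\sum_{l\le k}w_{e_l}(\tau_l)+y_{I_k}(\tau_k)$ is a martingale for the filtration of $(A_k)$. By (3) and Definition 2, the process $\sum_{l\le k}w_{e_l}(\sigma_l)+y_{I_k}(\sigma_k)$ is a submartingale for the joint filtration of both clocks.

The time $K$ is a bounded stopping time for both filtrations. Apply optional stopping to each process and subtract. The difference $w_{e_l}(\sigma_l)-w_{e_l}(\tau_l)$ is at most $U$ and vanishes when $Z_l=0$. This proves (4).

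Let $W=\sum_{k\ge1}w_{e_k}$ be the nominal length of the walk. The martingale and (2) give $a\,\mathbb EW\le y_i(\tau)\le bp_i$. Hence the walk reaches a source almost surely, and $Q=W-p_i$ satisfies $Q\ge0$ and $\mathbb EQ\le UD/a$. If $I_k\in S_2$, each of the first $k$ edges has length at least one, so $k+p_{I_k}\le W$. If $I_k\in S_1$, then $p_{I_k}=0$. This proves (5). ∎

**Proof of Lemma 2:** Take mutually independent $\mathrm{Exp}(1)$ variables $B_k$ and $A_k^*$. Starting from $Z_0=\delta$, set

$$A_k=\begin{cases}B_k-Z_{k-1},&B_k\ge Z_{k-1},\\A_k^*,&B_k<Z_{k-1}.\end{cases}$$

By memorylessness, $A_k$ is $\mathrm{Exp}(1)$ conditionally on the past and on which case occurs. Thus the $A_k$ are independent $\mathrm{Exp}(1)$ variables, and they are independent of $\{Z_1>0\}=\{B_1<\delta\}$. Each sequence is a second clock for the other, and $Z_k$ is a nonnegative martingale absorbed at zero.

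The event $\{Z_k>0\}$ occurs exactly when

$$\delta-B_1+\sum_{l=1}^j(A_l^*-B_{l+1})>0\qquad\text{for }0\le j\le k-1.$$

Sparre Andersen's theorem [15, Ch. XII] states that the first $n$ partial sums of i.i.d. symmetric continuous variables are all positive with probability $c_n$. Conditioning on $B_1<\delta$ and letting $\delta\downarrow0$ gives the first part of (6).

Next, $\mathbb EZ_1^2\le\delta\,\mathbb E(\delta+A_1^*)^2$. Each later increment has conditional variance at most $4$, and it vanishes after absorption. Therefore

$$\mathbb EZ_k^2\le\Big(2+4\sum_{j=0}^{k-2}c_j+o(1)\Big)\delta,$$

which gives the second part of (6).

Finally, use (4) with $K=n+1$. By (2), the last difference is at most $UD$, and it vanishes when $Z_K=0$. Starting instead at $\tau+\delta$, with gap $-\delta$ and the clocks exchanged, bounds the opposite difference. For $\tau>0$, we obtain

$$|y_i'(\tau)|\le U\Big(\sum_{j=0}^nc_j+Dc_n\Big)=U(2n+1+D)c_n.$$

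With $n=\lceil(D+1)/2\rceil$, this is at most $4U\sqrt{n/\pi}\le R$. Since $y_i$ is continuous and is constant for $\tau\le0$, it is $R$-Lipschitz on $\mathbb R$. ∎

**Proof of Lemma 3:** We may assume $i\in S_2$. Put $n=\lceil D^{1/8}\rceil\ge2$ and $N=\lceil p_i/n\rceil$.

*Step 1: the coupling.* Let $F$ be the distribution function of $\Gamma_n$, and let $f(v)=F^{-1}(1-F(v))$. This is a smooth decreasing involution of $(0,\infty)$ that preserves the law of $\Gamma_n$.

Divide both clocks into consecutive blocks $\mathbf A_r,\mathbf B_r$ of length $n$, with sums $\bar A_r,\bar B_r$. Take the $B_k$ and the entries of $\mathbf A_1$ to be independent $\mathrm{Exp}(1)$ variables, and set

$$\mathbf A_{r+1}=\frac{f(\bar B_r)}{\bar B_r}\,\mathbf B_r,\qquad r\ge1.$$

The sum $\bar B_r$ is independent of $\mathbf B_r/\bar B_r$, so this map preserves the law of a block. Hence the $A_k$ are independent $\mathrm{Exp}(1)$ variables. Because of the delay of one block, $(B_k)$ is a second clock.

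The variables $\xi_r=\bar A_{r+1}-\bar B_r$ are i.i.d., symmetric and continuous. Since $f$ is an involution, $\xi_r$ is a function of $\mathbf A_{r+1}$.

*Step 2: moments.* Write $\Gamma=\Gamma_n$. We integrate by parts using $(vF'(v))'=(n-v)F'(v)$. The boundary term $vF'(v)f(v)$ vanishes at infinity. It also vanishes at zero, because it is at most $nF(v)f(v)\le n\int_0^vf\,\mathrm dF$. Thus

$$-\operatorname{Cov}(\Gamma,f(\Gamma))=\mathbb E\big[\Gamma|f'(\Gamma)|\big]=\mathbb E\big[f(\Gamma)/|f'(\Gamma)|\big],$$

where the second equality follows by substituting $f(\Gamma)$ for $\Gamma$. Averaging the last two expressions and applying the arithmetic–geometric mean inequality gives

$$-\operatorname{Cov}(\Gamma,f(\Gamma))\ge\mathbb E\sqrt{\Gamma f(\Gamma)}=n-\tfrac12\mathbb E\big(\sqrt\Gamma-\sqrt{f(\Gamma)}\big)^2\ge n-2.$$

The last step uses $\mathbb E(\sqrt\Gamma-\sqrt n)^2\le\mathbb E(\Gamma-n)^2/n=1$. Therefore

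$$s^2:=\operatorname{Var}\xi_r\ge4(n-1).\tag{13}$$

For $|\lambda|\le1/2$, we have $\mathbb Ee^{\lambda(\Gamma-n)}\le e^{n\lambda^2}$. It follows that $\mathbb Ee^{|\Gamma-n|/(2\sqrt n)}\le3$. Let $\mathcal M$ be the largest of the numbers $|\bar A_r-n|$ and $|\bar B_r-n|$ with $r\le N+1$. The exponential moment and Jensen's inequality give

$$\mathbb E|\xi_r|^3\le Cs^3,\qquad \mathbb E\mathcal M\le2\sqrt n\ln(6N+6)\le C\sqrt n\ln D.\tag{14}$$

*Step 3: the stopping time.* Put $\Sigma_r=\xi_1+\dots+\xi_r$. Let $\nu$ be the first $r$ with $z+\Sigma_r\le0$, truncated at $N$. Then $K=n(\nu+1)$ is a bounded stopping time of $(A_k)$.

Define the odd functions $g_k(v)=\sum_{r=0}^{k-1}\mathbb E\operatorname{sgn}(v+\Sigma_r)$. For $v>0$, symmetry gives $g_k(v)=\sum_{r<k}\mathbb P(|\Sigma_r|<v)$, which is nondecreasing in $k$ and $v$. The strong Markov property yields

$$g_N(z)=\mathbb E\nu+\mathbb E\,g_{N-\nu}(z+\Sigma_\nu).$$

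If $\nu=N$, the variable in the last expectation is zero. Otherwise, $-2\mathcal M\le z+\Sigma_\nu\le0$. Hence $\mathbb E\nu\le g_N(z)+\mathbb E\,g_N(2\mathcal M)$.

By the Berry–Esseen theorem [15, Ch. XVI], the distribution function of $\Sigma_r/(s\sqrt r)$ is within $3\,\mathbb E|\xi_1|^3/(s^3\sqrt r)$ of the standard normal one. With (14), this gives, for $r\ge1$ and $v>0$,

$$\mathbb P(|\Sigma_r|<v)\le\sqrt{\frac2{\pi r}}\,\frac vs+\frac C{\sqrt r},\qquad\text{and so}\qquad g_N(v)\le\sqrt{\frac{8N}\pi}\,\frac vs+C\sqrt N.$$

Using (13), (14) and $nN\le p_i+n$, we conclude that

$$\begin{aligned}\mathbb EK&\le\sqrt{\frac n{n-1}}\sqrt{\frac{2nN}\pi}\,(z+2\,\mathbb E\mathcal M)+Cn\sqrt N\\&\le z\big(\sqrt{2p_i/\pi}+CD^{3/8}\big)+C\sqrt{nD}\ln D.\end{aligned}\tag{15}$$

*Step 4: the terminal difference.* We have $Z_K=z+\Sigma_\nu+\bar A_1-\bar B_{\nu+1}$.

If $z+\Sigma_\nu\le0$, then $|Z_K|\le4\mathcal M$. By Lemma 2, the last difference in (4) is then at most $4R\mathcal M$.

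Otherwise $\nu=N$ and $K>p_i$, so (5) gives $p_{I_K}\le Q$. By (2), the difference is then at most $UQ$.

Thus (4) yields

$$y_i(\tau+z)-y_i(\tau)\le U\,\mathbb EK+4R\,\mathbb E\mathcal M+U\,\mathbb EQ.$$

Here $R\le CU\sqrt D$, $\mathbb EQ\le C\sqrt D$ and $\sqrt{nD}\ln D\le CD^{5/8}$. Substituting (14) and (15) proves (7). ∎

**Proof of Lemma 4:** Comparison and Assumption 2 give $x\ge y$. For the upper bound, put

$$\lambda=\frac a{2(R+a)^2},\qquad v_i(\tau)=\chi_0\,e^{\lambda(y_i(\tau)-a\tau/2)}.$$

Let $i\in S_2$, and let $j$ attain $m_i(\tau)$. Then $y_j-y_i=y_i'-w_{ij}(\tau)\le y_i'-a$. By Lemma 2, $\lambda|y_i'-a|\le\lambda(R+a)\le1/2$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$v_j-v_i\le v_i\big[\lambda(y_i'-a)+\lambda^2(R+a)^2\big]=v_i\lambda(y_i'-a/2)=v_i'.$$

Thus $y+v$ is a supersolution on $S_2$. It dominates $x$ at $\tau=0$ and on $S_1$. Therefore $x_i-y_i\le\chi_0e^{\lambda(bD-a\tau/2)}$, which is at most $U$ when $\tau\ge\tau_*$. ∎

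**Proof of Lemma 5:** Let $\tilde p\le bp$ be the distance vector for the initial weights of the schedule, and put $\epsilon(\tau)=e^{-a\tau/(bD)}$. These weights are at least $a$. While they are held fixed, the right side of the protocol is therefore at least $a\epsilon$ at the state $(1-\epsilon)\tilde p$. For any $c>0$, it is at most $-ca\epsilon$ at the state $(1+c\epsilon)\tilde p$.

Since $\tilde p_i\le bD$, these two curves are a subsolution and a supersolution. For large $c$ they enclose $x(0)$, so $x(\tau)\to\tilde p$.

Translate the schedule so that it ends at $\ln\phi(t_s)$. As $t_s\to T_s$, the state at its first switch tends to $\tilde p$. Replace each jump, including the jump to the terminal values, by linear interpolation over a short preceding interval. Hold the terminal values afterward.

By comparison, the sup-norm distance between two solutions grows by at most the integral of the largest difference between their weights. All offers at $t_s$ can therefore be made arbitrarily close to those at the end of the schedule. The finitely many strict inequalities that define the unique parents are then preserved. ∎

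**Proof of Lemma 6:** For $k\ge1$, we have $k!\le\sqrt{2\pi k}\,(k/e)^ke^{1/(12k)}$ by [16], and $e^{1/(6k)}\le1+1/(4k)$. Hence

$$q_k(k)\ge\sqrt{\frac2{\pi(4k+1)}}\ge\sqrt{\frac2\pi}\,\big(\sqrt{k+1}-\sqrt k\big).$$

Summing these inequalities and using $q_0(0)=1>\sqrt{2/\pi}$ proves the first claim.

Number the edges of a path $1,\dots,\ell$, starting from its first node. For $\omega\in[a,a+\theta U]$, give edge $k$ the weight

$$\omega+(1-\theta)U\,\mathbf 1\{\tau\ge1-k\}\in[a,b].$$

Iterating the variation-of-constants formula shows that, at $\tau=0$, the first node has

$$\text{state}=\ell\omega+(1-\theta)U\sum_{k=1}^\ell\mathbb P(\Gamma_k\le k-1),\qquad \text{offer}=\ell\omega+(1-\theta)U\sum_{k=1}^\ell\mathbb P(\Gamma_{k-1}\le k-1).$$

The offer thus exceeds the state by $(1-\theta)U\Lambda_\ell$, whatever the value of $\omega$.

Let $J_\ell$ be the state when $\omega=a$. Then $J_1=a$ and $a\le J_{\ell+1}-J_\ell\le b$. Choose $\ell$ with $J_\ell\le X<J_{\ell+1}$. From $X_*\le X<b(\ell+1)$, we get $\theta U\ell>b>X-J_\ell$. Hence $\omega=a+(X-J_\ell)/\ell$ is permitted, and it makes the state equal to $X$.

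Since all weights lie in $[a,b]$, we have $a\ell\le X\le b\ell$. Finally,

$$(1-\theta)U\Lambda_\ell>(1-\theta)U\sqrt{\frac{2X}{\pi b}}=\rho_\theta(X),$$

as required. ∎
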